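# Probabilistic MV-Datalog: Every Query Either Compiles to d-DNNF or Is #P-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observation may hold only to some degree, and only with some probability. MV-Datalog handles the first aspect through Łukasiewicz logic, and ProbLog handles the second through independent probabilistic facts. We classify the data complexity of their combination. For every fixed MV-Datalog program and goal, with arbitrary recursion and arities, computing the probability that the goal reaches a given truth degree is either polynomial or #P-hard. In the first case, both this event and its complement can be compiled in polynomial time into d-DNNF circuits, so inclusion–exclusion is never needed. In the second case, the complement unconditionally requires DNNF circuits of exponential size. One structural obstruction separates the two cases, and its presence is decidable for non-recursive programs. The dichotomy extends to the product t-norm and to arbitrary existential rules under the supremum semantics of the quantifier.

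## 1 Introduction

Rule-based reasoning increasingly takes its input from sensors and learned models. Such input is imperfect in two different ways. Suppose that a detector reports an animal in an image and describes it as large. The detection is correct with some probability. If it is correct, the animal is large to some degree. A rule that uses this observation yields a conclusion whose truth degree is a random variable.

Lanzinger, Sferrazza and Gottlob (2022) introduced MV-Datalog, which propagates truth degrees by Łukasiewicz logic and has polynomial data complexity. They end by proposing to combine it with ProbLog (De Raedt et al. 2007). Probabilistic inference is often intractable, so one wants to know which programs remain tractable in the combination. One also wants to know whether *knowledge compilation* suffices for those programs. This is the method used by ProbLog: the event in question is translated into a circuit, typically a d-DNNF, on which probabilities are easy to compute (Fierens et al. 2015). We answer both questions.

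**Related Work.** Dalvi and Suciu (2012) proved that every two-valued union of conjunctive queries (UCQ) is either polynomial or #P-hard on tuple-independent databases. Amarilli and Ceylan (2022) extended this to homomorphism-closed queries, including Datalog, over signatures of arity two. They left higher arities open. Ré and Suciu (2009) classified aggregate conditions on conjunctive queries without self-joins. These results do not cover our problem, which has recursion, self-joins and arbitrarily many truth degrees in the input. Fuzzy existential rules without probabilities were studied by Lanzinger et al. (2024).

The Dalvi–Suciu algorithm depends on cancellations in the inclusion–exclusion formula. Whether circuits can match it is the *intensional–extensional problem* (Jha and Suciu 2013; Monet 2020). Decision-DNNFs cannot (Beame et al. 2017). Monet (2020) compiled an important family of tractable UCQs using circuits with unrestricted negation. Amarilli, Monet and Suciu (2024) proposed a combinatorial conjecture as a route to all tractable UCQs, but it was refuted by Wilhelm (2026). Mengel and Vinall-Smeeth (2026) prove unconditional d-DNNF lower bounds for non-hierarchical conjunctive queries.

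**Contributions.** All upper and lower bounds concern data complexity.

- We prove a dichotomy between polynomial time and #P-hardness for all MV-Datalog queries over independent probabilistic facts. The dividing line is the existence of an obstruction that we call a *tangle*. It is decidable for non-recursive programs, and also when rules need only hold to a degree $K<1$.
- We settle the intensional–extensional problem for MV-Datalog. Every tangle-free query compiles in polynomial time to d-DNNF, and so does its negation. The negation of every other query requires exponential DNNFs.
- We extend the dichotomy to existential rules under the supremum semantics and, for $K=1$, to the product t-norm and to expected truth degrees.

The main new step replaces inclusion–exclusion by a linear program of fixed size. Its optimum partitions the possible worlds into polynomially many cells, and each cell factorises into independent parts. For #P-hardness we reduce from a theorem of Dalvi and Suciu. Our results do not decide the two-valued questions above, because a program can be easy on crisp data and hard on graded data (Example 1).

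**Structure.** Section 2 fixes notation. Section 3 states the classification and introduces the linear program. Section 4 gives the compilation algorithm, and Section 5 the lower bounds. Section 6 treats related semantics, and Section 7 concludes. The remaining proofs are in Appendix A.

## 2 Preliminaries

**MV-Datalog.** Fix a countably infinite domain $\mathit{Dom}$. A *program* $\Pi$ is a finite set of rules
$$\alpha_1\otimes\dots\otimes\alpha_\ell\to\beta\qquad(\ell\ge1)$$
over a finite relational signature, where every head variable occurs in the body. Body atoms may be repeated. A truth assignment $\nu$ maps ground atoms to $[0,1]$, and the connectives are $a\otimes b=\max\{0,a+b-1\}$ and $a\to b=\min\{1,1-a+b\}$. Predicates that occur in no head are *extensional*.

A *query* $Q=(\Pi,K,G)$ consists of a program, a rational $K\in(0,1]$ and a ground atom $G$. We write $A_0$ for the set of constants in $\Pi$ and $G$, and $r$ for the largest extensional arity.

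It is convenient to work with costs in place of degrees. A *fact* is a pair $(\alpha,w)$ of an extensional ground atom and a real *cost* $w\ge0$. It asserts $\nu(\alpha)\ge1-w$. A *database* $D$ is a finite set of facts, possibly with several facts for one atom. We write $w_D(\alpha)$ for the least cost of $\alpha$ in $D$, and put $w_D(\alpha)=\infty$ if $\alpha$ is absent.

A *$K$-fuzzy model* satisfies all facts and gives every ground rule a value of at least $K$. Let $\deg(D)$ be the infimum of $\nu(G)$ over these models. This is the value of $G$ in the minimal $K$-fuzzy model of Lanzinger et al. (2022), when each atom of the database is given its largest asserted degree.

**Derivations.** A *derivation* is a finite tree of ground atoms with root $G$. Every inner node is the head of a ground rule and has one child per occurrence of a body atom. The leaves are extensional. In a derivation *in $D$*, each leaf is also assigned a fact of $D$ with that atom. Its *cost* is the sum of the leaf costs plus $1-K$ for every inner node.

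Let $f(D)$ be the least cost of a derivation in $D$, or $\infty$ if there is none. The minimum exists because only finitely many cost values lie below any given bound.

**Lemma 1.** $\deg(D)=\max\{0,1-f(D)\}$.

**Homomorphisms and Sums.** An *anchor* is a finite set $A$ with $A_0\subseteq A\subset\mathit{Dom}$. Elements outside $A$ are *free*. An atom or fact without free elements is *closed*. A set of atoms or facts is *$A$-connected* if it is connected by the relation of sharing a free element. Its maximal $A$-connected subsets are its *$A$-components*.

An *$A$-map* is a function on $\mathit{Dom}$ that fixes $A$ pointwise and sends free elements to free elements. A *renaming* is a bijective $A$-map. An *$A$-homomorphism* $D\to D'$ is an $A$-map that sends each fact of $D$ to a fact of $D'$ of the same cost. Since $A$-maps send derivations to derivations, $D\to D'$ implies $f(D')\le f(D)$. The *sum* $D\sqcup D'$ over $A$ is the union of $D$ and $D'$ after their free elements have been renamed apart.

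**Knowledge Compilation.** A *DNNF* is a circuit of $\wedge$- and $\vee$-gates over literals and constants in which the inputs of each $\wedge$-gate use disjoint sets of variables. It is a *d-DNNF* if the inputs of each $\vee$-gate are also mutually exclusive. For independent variables, the probability of a d-DNNF is obtained by multiplying at $\wedge$-gates and adding at $\vee$-gates (see Darwiche and Marquis 2002).

We identify assignments to a set $E$ of variables with subsets of $E$. A *balanced rectangle* is a family $\{D_1\cup D_2: D_1\in\mathcal R_1,\ D_2\in\mathcal R_2\}$ with $\mathcal R_i\subseteq2^{E_i}$, where $E_1,E_2$ partition $E$ and each has size at least $|E|/3$.

**Proposition 1** (Bova et al. 2016). *If a function of $n\ge2$ variables has a DNNF of size $S$, then its set of models is a union of at most $\mathrm{poly}(S,n)$ balanced rectangles. The partition may differ between rectangles.*

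**Probabilistic Databases.** Consider a two-valued UCQ without constants or nullary predicates, in which every disjunct is connected through shared variables.

- It is *ranked* if its variables can be ordered so that they strictly increase within each atom.
- It is *minimised* if every disjunct is a core and no disjunct implies another.
- A *separator* chooses one argument position of each predicate, so that each disjunct has a variable occupying the chosen position in all its atoms.

**Proposition 2** (Dalvi and Suciu 2012). *If such a UCQ is ranked and minimised and has no separator, then computing its probability on tuple-independent databases is #P-hard under polynomial-time Turing reductions.*

This is the case in which their algorithm fails immediately after splitting the disjuncts into groups with disjoint predicates. See also Gribkoff et al. (2014, Theorem 4.1).

## 3 Probabilistic MV-Datalog and Tangles

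### 3.1 Probabilistic MV-Datalog

As in ProbLog, each fact is present independently with a given probability. By using several facts for an atom, one can give its truth degree any finitely supported rational distribution. For a fixed query $Q$ we study the following problem.

> **Prob**$(Q)$
>
> *Input:* a database $E$ with rational costs in $[0,1)$, a rational probability for each fact, and a rational $\theta\in(0,1]$, all in binary.
>
> *Output:* $\Pr[\deg(D)\ge\theta]$ for the random subset $D\subseteq E$.

The *lineage* of the input is the Boolean function $D\mapsto[\deg(D)\ge\theta]$, whose variables are the facts of $E$.

Our criterion looks at the query in the presence of a fixed background database. A *$\delta$-database* is a database whose costs are all at least $\delta$.

**Definition 1** (Context). A *context* $(A,B,t,\delta)$ consists of an anchor $A$, reals $t\in[0,1]$ and $\delta>0$, and a $\delta$-database $B$ with $f(B)\ge t$. A $\delta$-database $D$ is *harmless* if $f(B\sqcup D)\ge t$. A *trigger* is an inclusion-minimal $\delta$-database that is not harmless. The context is *saturated* if the sum of any two harmless databases is harmless.

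A trigger has at most $1/\delta$ facts, and at most one fact per atom. In a saturated context every trigger is $A$-connected, since otherwise it would be a sum of harmless proper subsets.

**Definition 2** (Tangle). A *tangle* of $Q$ consists of a saturated context with $|A\setminus A_0|<r$ and a $\delta$-database $T$ with at least two facts, such that

1. the hypergraph on $T$ whose edges are the triggers contained in $T$ is connected, and
2. no free element occurs in all facts of $T$.

**Theorem 1.** *Let $Q$ be an MV-Datalog query.*

1. *If $Q$ has no tangle, then d-DNNFs for the lineage and for its negation can be constructed in polynomial time. In particular, Prob$(Q)$ is solvable in polynomial time.*
2. *If $Q$ has a tangle, then Prob$(Q)$ is #P-hard under Turing reductions. Moreover, for infinitely many $n$ there is an input with $n$ facts whose negated lineage requires DNNFs of size $2^{\Omega(n)}$. Both bounds hold for a fixed $\theta$ and a fixed finite set of costs.*

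**Theorem 2.** *It is decidable whether a given query has a tangle, provided that its program is non-recursive or $K<1$.*

**Example 1.** Let $K=1$, write $\alpha^k$ for $k$ copies of $\alpha$ joined by $\otimes$, and consider the program
$$R(x)^k\otimes S(x,y)\to G,\qquad S(x,y)\otimes U(y)^k\to G,\qquad R(x)\otimes U(y)\to G.$$
On crisp data this is the same tractable UCQ for every $k\ge1$, namely the query $Q_V$ of Jha and Suciu (2013).

For $k=1$, take $A=\emptyset$, $t=1$, $\delta=\frac14$ and $B=\{(R(a),\frac12),(U(b),\frac12)\}$. A database is harmless exactly if all its $R$- and $U$-facts cost at least $\frac12$ and neither of the first two rules has a match of cost below $1$. So the context is saturated. The facts $(R(c),\frac12)$, $(S(c,d),\frac14)$, $(U(d),\frac12)$ form a tangle, and the query is #P-hard.

For $k=2$, consider any saturated context. A trigger with more than one fact has atoms $\{R(c),S(c,d)\}$ with $c$ free, or $\{S(c,d),U(d)\}$ with $d$ free. The remaining candidate $\{R(c),U(c)\}$ is excluded by saturation. If both kinds occurred, there would be a harmless $R$-fact and a harmless $U$-fact, each of cost below $t/2$. Their sum would not be harmless. Hence only one kind occurs, and every connected family of such triggers has a common free element. The query is tangle-free and therefore tractable.

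### 3.2 Saturating a Context

We now show that a linear program turns any context into a saturated one. Fix $A$, $t$ and $\delta$. Let $s\ge1$ be such that every $\delta$-database with $f<t$ has a derivation of cost below $t$ with at most $s$ leaves. The value $s=\lceil1/\delta\rceil$ always works.

A *piece* is a non-empty multiset of at most $s$ extensional atoms whose underlying set is $A$-connected. Let $N_1,\dots,N_m$ list the pieces up to renaming. Sums over a piece count multiplicities. The *profile* $q(D)\in(0,\infty]^m$ of a $\delta$-database is given by
$$q_i(D)=\min_{h\text{ an }A\text{-map}}\ \sum_{\alpha\in N_i}w_D(h(\alpha)).$$
Images of pieces are $A$-connected. Hence, coordinatewise,
$$q(D\sqcup D')=\min\{q(D),q(D')\}.\tag{1}$$

Take a derivation with at most $s$ leaves. Let $b$ be the total cost of its inner nodes, and let $a_i$ count the $A$-components of its leaf multiset that are renamings of $N_i$. Associate with it the inequality $b+\sum_ia_iv_i\ge t$. Only the least $b$ for each vector $(a_i)$ matters, so finitely many of these inequalities suffice. Their solution set $P$, with $0\cdot\infty=0$, is upward closed, and
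$$f(D)\ge t\iff q(D)\in P.\tag{2}$$
Indeed, a derivation in $D$ of cost below $t$ with at most $s$ leaves shows that $q(D)$ violates its inequality. Conversely, suppose that $q(D)$ violates an inequality. The optimal maps for the components combine into one $A$-map, because different components share no free elements. This gives a derivation in $D$ of cost below $t$.

For $u\in(0,\infty]^m$, the system $\mathrm{Sat}(u)$ has variables $v_1,\dots,v_m$ and a variable $x_{i,\alpha}$ for each distinct atom $\alpha$ of each $N_i$:
$$\begin{array}{ll}
x_{i,\alpha}\ge\delta&\text{for all }i,\alpha,\\[2pt]
\sum_{\alpha\in N_i}x_{i,\alpha}=v_i&\text{for all }i,\\[2pt]
\sum_{\alpha\in N_j}x_{i,h(\alpha)}\ge v_j&\text{for each }A\text{-map }h\text{ sending the atoms of }N_j\text{ into }N_i,\\[2pt]
v\in P,\quad v\le u.
\end{array}$$
It is a finite linear system with integer coefficients on the left. Its *least solution* is the lexicographically least one, with $v$ listed before $x$. All variables are bounded below, so a feasible system has a least solution, and this solution is a vertex.

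**Lemma 2.** *Let $(A,B,t,\delta)$ be a context. Then $\mathrm{Sat}(q(B))$ is feasible. Let $(v,x)$ be its least solution, and let $B^*$ be the sum of the databases $\{(\alpha,x_{i,\alpha}):\alpha\in N_i\}$. Then $(A,B^*,t,\delta)$ is a saturated context, in which $D$ is harmless if and only if $q(D)\ge v$.*

*Proof.* Let $B'$ be the sum of $B$ and all pieces, with cost $\max\{1,\delta\}$ on the atoms of the pieces. Then $f(B')\ge t$, and $q(B')$ is finite and at most $q(B)$. Let $h_i$ attain $q_i(B')$. The vector $q(B')$ and the values $w_{B'}(h_i(\alpha))$ form a solution, because $A$-maps are closed under composition.

For the least solution, (1) and the second and third constraints give $q(B^*)=v$. If $q(D)\ge v$, then $q(B^*\sqcup D)=v\in P$, so $D$ is harmless.

Conversely, let $D$ be harmless. The first paragraph, applied to $B^*\sqcup D$, yields a solution $(v',x')$ with $v'\le\min\{v,q(D)\}$. It also solves $\mathrm{Sat}(q(B))$. Minimality forces $v'=v$, so $q(D)\ge v$. Saturation now follows from (1). ∎

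A first consequence is that tangle-free queries need only derivations with few leaves. The proof is in Appendix A.

**Lemma 3.** *If $Q$ has no tangle, then there is an $s\ge1$ such that every database $D$ with $f(D)<1$ has a derivation of cost $f(D)$ with at most $s$ leaves.*

## 4 Compiling Tangle-Free Queries

Let $Q$ be tangle-free, and use the number $s$ of Lemma 3 in the construction of Section 3.2. For anchors with $|A\setminus A_0|\le r$, the size and the coefficients of $\mathrm{Sat}(u)$ are then bounded in terms of $Q$ alone.

### 4.1 Partitioning the Possible Worlds

Let the input have facts $e_1,\dots,e_n$ and threshold $\theta$. Let $L$ be a common denominator of $K$, $\theta$ and the costs, and put
$$\delta=\frac1{2sL},\qquad t_0=1-\theta+\frac1L\le1.$$
Increase the cost of $e_j$ by $\delta+\varepsilon^j$, where $\varepsilon\in(0,\delta)$ is transcendental. The original derivation costs are multiples of $1/L$, and a derivation with at most $s$ leaves gains less than $1/L$. By Lemmas 1 and 3, the lineage is therefore the function $[f(D)<t_0]$ for the new costs. We use the new costs from now on.

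Let $\Lambda$ be the rational span of $1,\varepsilon,\dots,\varepsilon^n$. The *support* $\operatorname{supp}y$ of $y\in\Lambda$ is the set of facts $e_j$ such that $\varepsilon^j$ has a non-zero coefficient in $y$. For a vector we take the union of the supports of its entries. A sum of costs of input facts has exactly those facts as its support.

The algorithm solves recursive tasks of the following form.

**Definition 3.** A *task* $(A,B,t,F,Z)$ consists of a context $(A,B,t,\delta)$ and sets $F,Z\subseteq E$ such that

1. $t$ and the costs in $B$ lie in $\Lambda$ and have support in $Z$,
2. every element of $A\setminus A_0$ occurs in every fact of $F$, and
3. no free element of $B$ occurs in $E$.

A *world* of the task is a set $D$ with $Z\cap F\subseteq D\subseteq F$. The *function* of the task maps a world $D$ to $[f(B\cup D)\ge t]$. Its variables are $F\setminus Z$.

Thus $Z$ records facts already known to be present. By the third condition, $B\cup D$ is a sum over $A$, so the function tests harmlessness. For a harmless world $D$, let $(v(D),x(D))$ be the least solution of $\mathrm{Sat}(q(B\cup D))$.

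The next lemma shows that the worlds with a given optimum have a simple description. The underlying principle is familiar from non-degenerate LP-type problems (Sharir and Welzl 1992; Brise and Gärtner 2011). The perturbation that removes degeneracy goes back to Charnes (1952).

**Lemma 4.** *Let $D$ be a harmless world and $v=v(D)$. Then $v$ and $x(D)$ have entries in $\Lambda$. With $Z_v=Z\cup\operatorname{supp}v$, the following hold.*

1. *The support of $x(D)$ lies in $Z_v$, and $Z_v\setminus Z$ consists of at most $ms$ facts of $D$.*
2. *A world $D'$ is harmless with $v(D')=v$ if and only if $Z_v\cap F\subseteq D'$ and $q(D')\ge v$.*

*Proof.* Write the bound $v\le q(B\cup D)$ as the two bounds $v\le q(B)$ and $v\le q(D)$. Put
$$I=\{i:v_i=q_i(D)\},\qquad Y=\bigcup_{i\in I}\operatorname{supp}q_i(D).$$
The set $Y$ consists of the facts used by optimal images of the pieces $N_i$ with $i\in I$. So $Y\subseteq D$ and $|Y|\le ms$.

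Relax the system by deleting the constraints $v_i\le q_i(D)$ for $i\notin I$. These are not tight, so the least solution is unchanged. Otherwise a short step towards a lexicographically smaller solution of the relaxed system would be feasible in the original one.

The least solution is a vertex of the relaxed system. Its entries are therefore rational combinations of the right-hand sides, which lie in $\Lambda$ and have support in $Z\cup Y$. On the other hand, $Y\subseteq\operatorname{supp}v$ by the definition of $I$. Hence $Z_v=Z\cup Y$. This proves the first statement. Applied to $D'$, it also proves the "only if" part of the second.

Conversely, suppose that $Z_v\cap F\subseteq D'$ and $q(D')\ge v$. Then $q(B\cup D')\ge v\in P$, so $D'$ is harmless, and $(v,x(D))$ is feasible for its system. Since $Y\subseteq D'$, we have $q_i(D')\le q_i(D)$ for $i\in I$. Every solution of the system for $D'$ thus solves the relaxed system for $D$. Hence $v(D')=v$. ∎

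### 4.2 The Circuit

*Proof of Theorem 1(1).* We first compile the function $\varphi$ of a task. By Lemma 4, each value $v$ taken by a harmless world is already taken by the world $Z_v\cap F$. We can list these values by trying all worlds with at most $ms$ facts outside $Z$.

For each value $v$, let $B_v$ be the database $B^*$ that Lemma 2 builds from the least solution, with free elements chosen outside $E$. Consider the triggers of the saturated context $(A,B_v,t,\delta)$ that lie in $F$. Each has at most $s$ facts, so we can list them. Let $F_1,\dots,F_k$ be the connected components of the hypergraph they form on $F$. Then $q(D)\ge v$ holds exactly if every $D\cap F_j$ is harmless in this context. Let $\varphi_{v,j}$ be the condition on $D\cap F_j$, with the facts of $Z_v$ set to true. Lemma 4 gives
$$\varphi=\bigvee_v\Big(\bigwedge_{e\in Z_v\setminus Z}e\ \wedge\ \bigwedge_j\varphi_{v,j}\Big).\tag{3}$$
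The disjunct for $v$ holds exactly on the harmless worlds with $v(D)=v$. So the disjuncts are mutually exclusive. Within a disjunct, the conjuncts use disjoint sets of variables.

If $F_j$ is a single fact, then $\varphi_{v,j}$ is a constant or a negative literal. Otherwise $F_j$ contains an $A$-connected trigger with at least two facts, and hence a fact with a free element. That fact also contains all of $A\setminus A_0$, so $|A\setminus A_0|<r$. Since $F_j$ is not a tangle, some free element $a$ occurs in all its facts. Then $(A\cup\{a\},B_v,t,F_j,Z_v)$ is a task by Lemma 4(1), and its function is $\varphi_{v,j}$. We compile it recursively. The anchor grows at each step, so the recursion has depth at most $r$, and each task has polynomially many subtasks.

The negated lineage is the function of the task $(A_0,\emptyset,t_0,E,\emptyset)$.

For the lineage itself, let $t$ range over the values $f(X)<t_0$ with $X\subseteq E$ and $|X|\le s$. By Lemma 3, these are all the values below $t_0$ that $f$ takes on subsets of $E$. A derivation of cost $t$ uses exactly the facts in $\operatorname{supp}t$. Hence
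$$f(D)=t\iff\operatorname{supp}t\subseteq D\ \text{ and }\ f(D)\ge t.$$
This event is the conjunction of the facts in $\operatorname{supp}t$ with the function of the task $(A_0,\emptyset,t,E,\operatorname{supp}t)$. The lineage is the mutually exclusive disjunction of these events.

It remains to account for the arithmetic. Up to renaming, the leaf multisets of size at most $s$ and their least inner costs form a fixed finite table. Each linear system has bounded size and is solved by listing its vertices. Members of $\Lambda$ are stored as coefficient vectors. These have polynomial bit length, because the matrices are fixed and the depth is bounded. For a given input, only finitely many coefficient vectors can arise within this depth, whatever $\varepsilon$ is. For sufficiently small $\varepsilon$ they are ordered lexicographically, so the algorithm never needs a numerical value of $\varepsilon$. ∎

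## 5 Lower Bounds for Queries with a Tangle

Fix a tangle $T$ with context $(A,B,t,\delta)$. Every fact of $T$ lies in a trigger with at least two facts, so it has a free element.

We first pass to rational data. Let $W$ be the set of costs in $B\cup T$. Consider the derivations of cost below $t$ whose leaf costs lie in $W$. They have at most $1/\delta$ leaves and take finitely many cost values. Choose a rational $t'<t$ above these values. Round the members of $W$ up to distinct rationals, by so little that these derivations still cost at most $t'$. All other derivations with leaf costs in $W$ still cost at least $t$. Put $\theta=1-t'$, and discard facts of cost at least $1$, which play no role.

Now let $E$ be any database without closed facts and with costs in $W$. The function "$D\subseteq E$ is not harmless" is the lineage of the rounded input $B\sqcup E$, with the facts of $B$ set to true. Setting variables to true does not increase DNNF size, and it corresponds to giving them probability $1$. It therefore suffices to prove both bounds for harmlessness.

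### 5.1 Hardness of Inference

We tag elements by their origin in $T$, as in the levelling technique of Dalvi and Suciu (2012).

*Proof of Theorem 1(2), #P-hardness.* Order the free elements of $T$ linearly. For each fact $e\in T$ with free elements $a_1<\dots<a_k$, introduce a $k$-ary predicate $R_e$. The *lift* of $R_e(y_1,\dots,y_k)$ is the fact obtained from $e$ by replacing each $a_i$ with a new free element $(a_i,y_i)$. Distinct atoms have distinct lifts. For a two-valued database $J$, let $\hat J$ be the set of lifts of its atoms.

For a trigger $X$ contained in some $\hat J$, define a conjunctive query $\Phi_X$. Its variables are the free elements of $X$. For each lift of an atom $R_e(y_1,\dots,y_k)$ in $X$, it has the atom $R_e((a_1,y_1),\dots,(a_k,y_k))$. Up to renaming there are finitely many such queries. Let $\Phi$ be their union.

If $X\subseteq\hat J$, then the assignment $(a,y)\mapsto y$ satisfies $\Phi_X$ in $J$. Conversely, an assignment $\eta$ satisfying $\Phi_X$ in $J$ gives an $A$-homomorphism $(a,y)\mapsto(a,\eta(a,y))$ from $X$ to $\hat J$. Hence
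$$J\models\Phi\iff\hat J\text{ is not harmless}.$$
Computing the probability of $\Phi$ thus reduces to Prob$(Q)$.

Each $\Phi_X$ is connected, and ordering variables by their first component shows that $\Phi$ is ranked. Minimise $\Phi$ by taking cores and deleting redundant disjuncts. Both properties are preserved.

Suppose that the result has a separator. For $e\in T$, let $\rho(e)$ be the element among $a_1,\dots,a_k$ at the position chosen for $R_e$. Given a trigger $X\subseteq T$, consider the database $\{R_e(a_1,\dots,a_k):e\in X\}$. Its lift is a renaming of $X$, so it is an inclusion-minimal model of $\Phi$. It is therefore the image of a disjunct, and this makes $\rho$ constant on $X$. By the first condition of Definition 2, $\rho$ is constant on $T$. This contradicts the second condition. So there is no separator, and Proposition 2 applies. ∎

### 5.2 Size of Circuits

We arrange copies of the tangle along an expander and then count rectangles, following the approach of Bova et al. (2014, 2016).

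*Proof of Theorem 1(2), circuit size.* Take a family of 3-regular graphs in which, for a fixed $\gamma>0$, every set $S$ of at most half the vertices has at least $\gamma|S|$ outgoing edges (see Hoory et al. 2006). Consider a member with $n$ vertices. All implicit constants below depend only on $\gamma$ and the tangle.

For an edge $g$ and a map $\eta$ from the free elements of $T$ to the two ends of $g$, let $T_\eta$ be the copy of $T$ under $a\mapsto(a,\eta(a))$. Let $E_g$ be the union of these copies, and let $E=\bigcup_gE_g$.

Each $E_g$ has bounded size, and each fact lies in at most three of these sets. So $|E|=\Theta(n)$. Each free element occurs in boundedly many facts. Since triggers are $A$-connected and of bounded size, each fact lies in boundedly many triggers within $E$.

Each $E_g$ is connected by the triggers it contains. Indeed, each $T_\eta$ is so connected. If $\eta$ and $\eta'$ differ only at $a$, then $T_\eta$ and $T_{\eta'}$ share a fact, because some fact of $T$ omits $a$.

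Let $\mathcal R$ be a balanced rectangle of harmless subsets of $E$, with sides $E_1,E_2$. Call $g$ *split* if $E_g$ meets both sides. We claim that $\Omega(n)$ edges are split. Fix a fact of $T$, and colour each vertex $u$ by the side containing the copy of that fact tagged entirely with $u$. Each side meets $\Omega(n)$ sets $E_g$. If, for one side, at least half of these edges are split, the claim holds. Otherwise both colours occur $\Omega(n)$ times. Expansion then gives $\Omega(n)$ edges with differently coloured ends, and these are split.

Every split edge contributes a trigger that meets both sides. By the degree bounds, we can choose $k=\Omega(n)$ pairwise disjoint such triggers $X_1,\dots,X_k$. For each $i$, one of $X_i\cap E_1$ and $X_i\cap E_2$ is contained in no member of $\mathcal R$. Otherwise the rectangle would have a member containing $X_i$. Call this part $Y_i$. It is non-empty and harmless.

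Let $\mathcal H_i$ be the family of harmless subsets of $E$ that contain none of $Y_1,\dots,Y_i$. Then $\mathcal R\subseteq\mathcal H_k$. Let $\Gamma_i$ be the union of the triggers in $E$ that meet $Y_i$. This set has bounded size. For $D\in\mathcal H_i$, consider
$$D'=(D\setminus\Gamma_i)\cup Y_i.$$
A trigger in $D'$ would lie in $Y_i$ if it met $Y_i$, and in $D$ otherwise. Both are impossible, so $D'$ is harmless. As the sets $Y_j$ are disjoint, $D'\in\mathcal H_{i-1}\setminus\mathcal H_i$. The map $D\mapsto D'$ is at most $2^{|\Gamma_i|}$-to-one, so
$$|\mathcal H_{i-1}|\ge(1+2^{-|\Gamma_i|})\,|\mathcal H_i|.$$
Thus $|\mathcal R|\le2^{-\Omega(n)}|\mathcal H_0|$. Covering all harmless subsets takes $2^{\Omega(n)}$ balanced rectangles, and Proposition 1 completes the proof. ∎

## 6 Related Semantics

The proof of Theorem 1 uses only two properties of programs: Lemma 1, and the closure of derivations under $A$-maps. It therefore extends to rules with existential variables in the head when $\exists$ is read as a supremum, as in Lanzinger et al. (2024). No termination or guardedness condition is needed.

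**Corollary 1.** *Theorem 1 holds for arbitrary finite sets of existential rules with Łukasiewicz bodies and the supremum semantics of $\exists$. Derivations are taken in the Skolemised program.*

For $K=1$, derivation costs scale with the costs of the facts. This gives two further consequences. Under the *product semantics*, a rule requires its head to be at least as true as the product of the degrees of its body atoms.

**Corollary 2.** *Let $Q$ be an MV-Datalog query with $K=1$.*

1. *The expected value of $\deg(D)$ is computable in polynomial time if $Q$ has no tangle, and is #P-hard to compute otherwise.*
2. *Theorem 1 holds under the product semantics, with the same queries on each side.*

## 7 Conclusion & Outlook

We have classified exact probabilistic inference for all MV-Datalog queries. Unless all #P functions are computable in polynomial time, the tractable queries are exactly those that can be compiled to d-DNNF in polynomial time. Two features of Łukasiewicz conjunction drive the result. Positive costs cut off long derivations, which controls recursion. Generic costs determine which facts support an optimum, which makes the disjunction in (3) exclusive.

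The exponent of our algorithm depends on the query, and we have not tried to optimise it. We have not settled whether tangles can be detected in recursive programs with $K=1$. Our circuit lower bound concerns the negated lineage only. Finally, Corollary 1 does not cover the strong existential quantifier or the preferred models of MV-Datalog±, which would need a replacement for Lemma 1.

## Appendix A Proof Details

*Proof of Lemma 1.* Write $c(\alpha)=1-\nu(\alpha)$. Since $c\le1$, a ground rule has value at least $K$ exactly if
$$c(\beta)\le1-K+\sum_ic(\alpha_i).$$
By induction, every model has $c(G)$ at most the cost of each derivation in $D$. Conversely, define $c(\alpha)$ as the minimum of $1$ and the least cost of a derivation in $D$ with root $\alpha$ in place of $G$. This satisfies all facts and all the displayed inequalities. ∎

*Proof of Lemma 3.* Let $f(D)<1$. Choose $t\in(f(D),1]$ so that every derivation in $D$ of cost below $t$ is optimal. Add a small $\delta>0$ to all costs, keeping $f<t$. It now suffices to show that a $\delta$-database $D$ with $f(D)<t$ has a derivation of cost below $t$ with at most $s$ leaves, where $s$ does not depend on $D$, $t$ or $\delta$.

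*Step 1: a minimal witness.* Consider the databases $M$ with $f(M)<t$ that have an $A_0$-homomorphism to $D$. Each contains one with at most $1/\delta$ facts, and there are finitely many of those up to renaming. So some member of this class is minimal in the homomorphism preorder. Among the minimal members, choose $M$ with the fewest facts. It has the following property.

(∗) If $f(M')<t$ and $g:M'\to M$ is an $A_0$-homomorphism, then there is an $A_0$-homomorphism $\sigma:M\to M'$ such that $g\sigma$ is the identity on the elements of $M$.

Indeed, minimality gives some $\sigma':M\to M'$. The image of $M$ under $g\sigma'$ is homomorphically equivalent to $M$, so it is all of $M$. Thus $g\sigma'$ permutes the elements of $M$, and some power $(g\sigma')^k$ is the identity on them. Take $\sigma=\sigma'(g\sigma')^{k-1}$.

By (∗), no proper subset of $M$ has $f<t$. So $M$ has one fact per atom, and a derivation $\pi$ in $M$ of cost below $t$ uses all its facts.

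*Step 2: components have a common element.* Let $A$ be an anchor with $|A\setminus A_0|<r$, and let $C$ be an $A$-component of $M$ other than a closed fact. We claim that some free element occurs in all facts of $C$. This is clear if $|C|=1$, so assume $|C|\ge2$.

Let $B$ be the sum over $A$ of $M\setminus C$ and all proper subsets of $C$. Let $g:B\to M$ be the natural homomorphism. Suppose that $f(B)<t$, and take $\sigma$ from (∗). Since $g$ fixes $A$, the map $\sigma$ sends elements of $M$ outside $A$ to elements outside $A$. So $\sigma(C)$ is $A$-connected and lies in a single summand. But no summand has an image under $g$ that contains $C$. This contradicts $g\sigma(C)=C$.

Hence $f(B)\ge t$, and Lemma 2 gives a saturated context with a vector $v\le q(B)$. Each proper subset $C'$ of $C$ is harmless in it, since $q(C')\ge q(B)\ge v$. If $C$ were harmless too, then
$$q(M)=\min\{q(M\setminus C),q(C)\}\ge v,$$
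and (2) would give $f(M)\ge t$. So $C$ is a trigger. As $C$ is not a tangle, the claim follows.

*Step 3: a finite basis.* We use the well-quasi-ordering argument known for graphs of bounded tree-depth (Ding 1992). For $0\le k\le r$, a *$k$-tree* consists of a multiset of extensional atoms over $A_0\cup\{z_1,\dots,z_k\}$ and a finite list of $(k+1)$-trees. The list is empty when $k=r$. A $0$-tree denotes a multiset of ground atoms, up to renaming: give each non-root node its own new element, and read $z_j$ as the element at depth $j$ on the path from the root.

The leaf multiset of $\pi$ is denoted by a $0$-tree. To construct it, start with $A=A_0$ and store the closed atoms at the root. For each other component, create a child, add the common element from Step 2 to $A$, and continue inside that component. At depth $k$, all remaining atoms contain the $k$ added elements. At depth $r$ they are therefore all closed.

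Order $k$-trees by inclusion of their multisets and subsequence embedding of their lists. By Dickson's lemma, Higman's lemma (Higman 1952) and downward induction on $k$, this is a well-quasi-order. If one $0$-tree is below another, then the multiset it denotes is, after renaming, contained in the multiset denoted by the other.

Consider all pairs $(\mathcal T,j)$ such that the $0$-tree $\mathcal T$ denotes the leaf multiset of a derivation with $j$ inner nodes. This set depends only on $Q$, and it has a finite basis in the product order. Let $s\ge1$ bound the number of leaves in that basis. Some basis derivation can be renamed so that its leaves form a sub-multiset of those of $\pi$, and it has no more inner nodes than $\pi$. It therefore has cost below $t$ in $M$. Its image in $D$ is the required derivation. ∎

*Proof of Theorem 2.* Under either hypothesis, derivations of cost below $1$ have computably bounded size. For $K<1$ they have fewer than $1/(1-K)$ inner nodes. We can thus list them up to renaming and compute a bound $s$ on their number of leaves.

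Up to renaming, there are finitely many anchors with $|A\setminus A_0|<r$. Fix one. By (1) and (2), harmlessness depends on $B$ only through $q(B)$. Keeping one optimal image of each piece, we may assume that $|B|\le ms$. Triggers have at most $s$ facts, and saturation need only be tested on pairs of databases with at most $s$ facts each.

Call the set of atoms of a trigger with at least two facts a *shape* of the context. There are finitely many possible shapes up to renaming. By the bounds above, the existence of a saturated context with a prescribed set of shapes is a first-order sentence over $(\mathbb R,+,<)$ with rational constants. It is therefore decidable.

We claim that a saturated context has a tangle exactly if there is a sequence of its shapes in which consecutive members share an atom and no free element occurs in all atoms. Given a tangle, list its triggers along a walk that visits all of them.

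Conversely, given such a sequence, choose triggers $X_1,\dots,X_k$ with these shapes and let $T$ be their union. No single fact of $T$ is a trigger. If $X_i$ and $X_{i+1}$ give their shared atom the same cost, then they intersect. Otherwise suppose, by symmetry, that its fact $e\in X_i$ is cheaper than its fact $e'\in X_{i+1}$. Then $(X_{i+1}\setminus\{e'\})\cup\{e\}$ is not harmless, so it contains a trigger. This trigger contains $e$, by the minimality of $X_{i+1}$, and it contains at least one other fact. It thus links $X_i$ to $X_{i+1}$. Hence $T$ is a tangle.

Finally, the existence of such a sequence is a reachability problem in a finite graph. Up to renaming, a state consists of the current shared atom and the set of its free elements that have occurred in all atoms so far. A transition appends a shape containing that atom and selects the next shared atom. The targets are the states whose set is empty. ∎

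*Proof of Corollary 1.* Replace existential variables by Skolem terms over the variables shared by body and head. Consider derivations whose leaves are atoms over $\mathit{Dom}$. They are closed under $A$-maps, so only Lemma 1 needs checking.

The assignment constructed in its proof is a model over the Herbrand universe, since a supremum is at least the value at the Skolem witness. This universe is countable, so it embeds in $\mathit{Dom}$ with the constants of $D$ and $A_0$ fixed. Give all other atoms the value $0$.

Conversely, take any model, a derivation in $D$ and $\eta>0$. Interpret the Skolem terms of the derivation in order of depth, choosing for each head a tuple of witnesses within $\eta$ of the supremum. The inequality at each inner node then holds up to $\eta$. Letting $\eta$ tend to $0$ shows that $1-\nu(G)$ is at most the cost of the derivation. ∎

*Proof of Corollary 2.* (1) If $Q$ has no tangle, then Lemma 3 lets us list the polynomially many possible degrees, and Theorem 1 gives their distribution.

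For hardness, put $g(t)=\mathbb E[\max\{0,t-f(D)\}]$, so that $g(0)=0$. For rational $t>0$, divide all costs by $t$ and drop facts of cost at least $1$. The expected degree of the resulting input is $g(t)/t$. If $L$ is a common denominator of $\theta$ and the original costs, then
$$\Pr[\deg(D)\ge\theta]=L\,\big(g(1-\theta+1/L)-g(1-\theta)\big).$$
So Prob$(Q)$ reduces to computing expected degrees.

(2) Give a fact of degree $d$ the cost $-\log d$. Under the product semantics, the goal then has degree $\exp(-f(D))$.

Suppose that $Q$ has no tangle. By scaling, Lemma 3 applies whenever $f(D)$ is finite. A product of at most $s$ input degrees that is smaller than $\theta$ is smaller by at least $2^{-p}$, where $p$ is polynomial in the input length. Approximating logarithms to polynomially many bits therefore gives rational costs and a rational threshold with the same lineage. After scaling these below $1$, Theorem 1(1) applies.

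If $Q$ has a tangle, perform the rounding at the start of Section 5 with numbers $-\log d$, for rational $d\in(0,1)$, in place of rationals. These numbers are dense in the positive reals, and the rest of that section is unchanged. ∎
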